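# When Is the Average-Gap Cost of Delay Attainable in Lipschitz Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz bandits with stochastic delayed feedback, the best known regret bound has an additive term of the order of a delay quantile $q$. The corresponding term in the known lower bound is only $\bar\Delta q$, where $\bar\Delta$ is the suboptimality gap averaged over a measure on the arms. We determine how closely this term can be approached. For every compact doubling space and every probability measure on it, we find the smallest remainder that must be added to $\bar\Delta q$, within a factor $\log T$. The remainder is given by an optimal transport problem and arises even on instances of zooming dimension zero. On $[0,1]^d$, we also give an explicit formula, tight up to logarithmic factors, for the remainder that accompanies any larger multiple of $\bar\Delta q$. For Lebesgue measure, $(1+\eta)\bar\Delta q$ plus the zooming rate is attainable for every $\eta>0$. For a singular doubling measure, no constant multiple suffices, and the best multiple is $(1+o(1))\log\log T/\log(d+2)$.

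## 1 Introduction

In a Lipschitz bandit, an agent repeatedly selects an arm from a metric space and receives a noisy value of an unknown Lipschitz function. Liu, Kang and Lee (2026) introduced the version in which each reward is observed after a random delay. Their algorithm DLPP adds $O(Q(p))$ to a regret of the delay-free order, where $Q(p)$ is the $p$-quantile of the delay. Their lower bound contains the term $\bar\Delta\,Q(p)$, where $\bar\Delta$ is the average gap under a doubling measure $\nu$. This is the cost of sampling from $\nu$ until feedback begins.

These two terms can be far apart, since $\bar\Delta$ is small whenever most of $\nu$ lies on good arms. Moreover, a space has many doubling measures, and they give different values of $\bar\Delta$. We ask, for a given $\nu$, which guarantees of the form
$$\text{regret}\ \le\ K\,\bar\Delta\,Q(p)+\text{remainder}$$
can hold on all instances. The difficulty is that the best arm may lie where $\nu$ has little mass, and $\bar\Delta$ does not pay for searching there.

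Our contributions are as follows.

- For $K=1$, we determine the optimal remainder for every compact doubling space and every $\nu$ (Theorems 1 and 4). It depends on how evenly $\nu$ can be spread at a small transport cost. The algorithm does not know the delay distribution.
- On the cube, we determine the optimal remainder for every $\nu$ and every $K\ge1$ (Theorems 3 and 5). It depends on the volume, at each scale, of the region that $\nu$ neglects.
- We show that the term $\bar\Delta Q(p)$ is attainable up to a factor $1+\eta$ for regular measures. We also give a doubling measure for which it is not attainable up to any constant factor (Corollaries 7 and 9).

## 2 Related Work

**Lipschitz Bandits.** The zooming dimension and the rate $\tilde O(T^{(d_z+1)/(d_z+2)})$ are due to Kleinberg, Slivkins and Upfal (2008). Feng, Huang and Wang (2022) studied batched feedback, following the finite-armed work of Perchet et al. (2016) and Gao et al. (2019). Our progression of scales in Section 5 is adapted from this literature, where $\log\log T$ also appears as a number of batches. Batched lower bounds charge the agent for missing a hidden peak. Such a peak also raises $\bar\Delta$, so those bounds do not imply ours.

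**Bandits with Delayed Feedback.** For finitely many arms, Joulani, György and Szepesvári (2013) showed that delay has an additive cost. Lancewicki et al. (2021) introduced quantile bounds and the average-gap lower bound. Schlisselberg et al. (2025) attained the average-gap term up to a constant for the uniform measure on finitely many arms. For Lipschitz bandits, Liu, Chen and Huang (2026) extended the analysis of DLPP to arbitrary delay sequences, with a penalty $O(\sqrt{D\log D})$ in the total delay $D$. Neither analysis of DLPP depends on $\bar\Delta$.

Exploration that stays competitive with a reference policy is studied by Wu et al. (2016) and Zhu and Kveton (2022), and with delays and adversarial losses by Hu, Cai and Vlatakis-Gkaragkounis (2026). Our transport problem is a metric analogue of the safe designs of Zhu and Kveton.

## 3 Problem Settings and Preliminaries

Let $(\mathcal A,\mathcal D)$ be a compact doubling metric space of diameter $1$, with closed balls $B(x,r)$. An instance is a $1$-Lipschitz function $\mu:\mathcal A\to[0,1]$. In round $t\le T$, where $T\ge4$, the agent plays $x_t$. The *report* $(x_t,y_t)$ arrives at the end of round $t+\tau_t$, without a time stamp.

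The noises $y_t-\mu(x_t)$ are i.i.d., centered and $1$-sub-Gaussian. The delays $\tau_t\in\{0,1,\dots,\infty\}$ are i.i.d. and independent of the noise and of the agent's randomness.

Fix a known Borel probability measure $\nu$, which need not be doubling. Define
$$\Delta(x)=\max\mu-\mu(x),\qquad \bar\Delta=\int\Delta\,d\nu,\qquad R_\mu(T)=\mathbb E\sum_{t\le T}\Delta(x_t).$$

Fix $p\in(0,1]$, and let $Q(p)=\min\{n:\Pr(\tau\le n)\ge p\}$. Throughout, $q$ is an integer with $q>Q(p)$ and $1/p\le q\le T$. The main case is $q=Q(p)+1$. A delay is *timely* if it is less than $q$. A timely report from round $t$ is available at the start of round $t+q$.

Let $c,d_z$ be any numbers such that, for all $r\in(0,1]$, the set $\{\Delta\le r\}$ can be covered by $cr^{-d_z}$ balls of radius $r/16$. The *zooming rate* is
$$Z=\rho T,\qquad \rho=\Big(\frac{c\log T}{pT}\Big)^{1/(d_z+2)}.$$

The Wasserstein distance is $W(\pi,\nu)=\max\{\int f\,d(\nu-\pi): f\text{ is 1-Lipschitz}\}$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$. Implicit constants depend only on the doubling constant of $\mathcal A$. In the examples they may also depend on $\nu$.

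## 4 Coefficient One: Transport Zooming

Sampling from $\pi$ instead of $\nu$ costs at most $W(\pi,\nu)$ extra per round. To learn $\mu$ to accuracy $\epsilon$, the agent needs about $\epsilon^{-2}$ reports from each $\epsilon$-ball. This leads to the sample size and the *transport radius*
$$n_{\rm tr}(\epsilon)=\inf_{\pi:\,W(\pi,\nu)\le\epsilon}\ \sup_{x\in\mathcal A}\frac1{\epsilon^2\,\pi(B(x,\epsilon))},\qquad \omega(n)=\min\{\text{dyadic }\epsilon:\ n_{\rm tr}(\epsilon)\le n\}.$$
By definition, $n_{\rm tr}(1)=1$ and $n_{\rm tr}(\epsilon/2)\ge4n_{\rm tr}(\epsilon)$. Taking $\pi$ to be $(1-\epsilon)\nu$ plus $\epsilon$ times the uniform measure on an $\epsilon$-net shows that $\omega(n)$ decays polynomially.

We describe the algorithm in a form that also serves Section 5.

**Cells and Estimates.** A *scale* is a dyadic number in $[1/T,1]$. For each scale $h$, fix a partition $\mathcal P_h$ into cells of diameter at most $h$, such that each ball of radius $h$ meets at most $\kappa=O(1)$ cells. The Voronoi cells of a maximal $h/2$-separated set have this property. On the cube we use dyadic cubes.

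Let $L$ be a sufficiently large constant multiple of $\log T$, and let $v_h=\lceil L/h^2\rceil$. A cell $C$ of scale $h$ is *resolved* once $v_h$ reports from arms in $C$ have arrived. Its estimate $\hat\mu(C)$ is the average of the first $v_h$ of them. At the start of round $t$ we use the following terms.

- $\Lambda_t$ is the maximum of $0$ and of $\hat\mu(C)-2h$ over resolved cells. The *incumbent* is an arm in a maximizing cell, or any arm if $\Lambda_t=0$.
- An arm is *dead* if it lies in a resolved cell with $\hat\mu(C)+2h<\Lambda_t$. Otherwise it is *live*.
- A cell is *settled* if it is resolved or has no live arm.
- $r_t$ is the smallest scale at which all cells are settled, or $1$ if there is no such scale.

Settled cells stay settled, so $r_t$ is nonincreasing. To *probe* a cell is to play a live arm in it, or the incumbent if it has none.

**Ladders.** An *instruction* is either to probe a given cell or to play the incumbent. For each scale $\epsilon\le\frac12$, a *ladder* consists of $k$ stages. Each stage has a set of *target* cells and a distribution over instructions. The targets of the last stage are all of $\mathcal P_\epsilon$.

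Given a function $n(\cdot)$ and a number $\lambda$, each stage may be used at most
$$\ell_\epsilon=\lceil 8L\lambda\,n(\epsilon)/p\rceil$$
times. The *current* stage is the first one with an unsettled target. The ladder *waits* if its current stage has been used $\ell_\epsilon$ times.

> **Algorithm 1: Transport Zooming.** In round $t$, apply the first rule that is available.
>
> 1. *(Zoom)* Let $\epsilon=r_t/2$. If an unsettled cell of scale $\epsilon$ has been probed fewer than $\lceil2v_\epsilon/p\rceil$ times by this rule, probe it.
> 2. *(Explore)* Take the largest scale $\epsilon<r_t$ whose ladder is not waiting. Draw an instruction from its current stage and execute it.
> 3. Play any arm.

**The Transport Ladder.** Take $k=1$, $n=n_{\rm tr}$ and $\lambda=16\kappa$. Let $\pi_\epsilon$ attain the infimum in $n_{\rm tr}(\epsilon)$ within a factor $2$. The single stage draws $x\sim\pi_\epsilon$ and probes a uniformly random cell of $\mathcal P_\epsilon$ that meets $B(x,\epsilon)$.

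**Theorem 1 (Regret Bound with Coefficient One).** *For every $\nu$, every instance and every delay distribution, Algorithm 1 with the transport ladder satisfies*
$$R_\mu(T)\le\bar\Delta q+O\big(q\,\omega(pq)\log T+Z\big).$$

**Remark 2.** The algorithm uses $\nu$, $p$ and $T$, but not $q$, $c$ or $d_z$. For example, $p=\frac12$ gives a bound in terms of the unknown median delay.

Allowing arbitrary $\nu$ makes the theorem a comparison with every algorithm. Suppose no report is available during the first $q$ rounds, and let $\nu$ be the average distribution that some algorithm plays in those rounds. That algorithm has regret at least $\bar\Delta q$ on every instance.

The proof is in Appendix A.

## 5 Larger Coefficients: Staged Transport on the Cube

Let $\mathcal A=[0,1]^d$ with the $\ell_\infty$ metric. An *$s$-cube* is a dyadic cube of side $s$. With a larger coefficient, the agent can sample a neglected region lightly, wait, and then sample its surviving part more heavily.

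For dyadic $\epsilon\le s\le1$, order the $s$-cubes by increasing $\nu$-mass. Let $G_s$ be the union of the longest initial segment whose total mass is at most $\epsilon/s$, and let $V_\epsilon(s)$ be its volume. For an integer $k\ge1$, define
$$\beta_k=\frac{d+1}{(d+2)^k-1},\qquad n_k(\epsilon)=\epsilon^{-(d+2)}\max_{\epsilon\le s\le1}V_\epsilon(s)\Big(\frac s\epsilon\Big)^{\beta_k},$$
and let $\omega_k(n)=\min\{\text{dyadic }\epsilon: n_k(\epsilon)\le n\}$.

The maximum is at least $1$, because $G_\epsilon=\mathcal A$. Subdividing cubes gives $V_{\epsilon/2}(s/2)\ge V_\epsilon(s)$. Hence
$$n_k(1)=1,\qquad n_k(\epsilon/2)\ge2^{d+2}n_k(\epsilon).\tag{1}$$

**Intermediate Scales.** Put $\alpha_j=\frac{(d+2)^{k-j}-1}{(d+2)^k-1}$. Let $h_j=h_j(s)$ be $\epsilon(s/\epsilon)^{\alpha_j}$ rounded up to a dyadic number. Then
$$s=h_0\ge h_1\ge\dots\ge h_k=\epsilon,\qquad \alpha_{j-1}-(d+2)\alpha_j=\beta_k.\tag{2}$$

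**The Staged Ladder.** Take $n=n_k$ and $\lambda=2^{d+3}\log_2T$. Fix a scale $\epsilon\le\frac12$. For each of the $m=\log_2(1/\epsilon)$ dyadic numbers $s\in[\epsilon,\frac12]$, put $F_s=G_s\setminus G_{2s}$. These sets cover $\mathcal A$, since $G_\epsilon=\mathcal A$ and $G_1=\emptyset$. Let $M_s$ be the number of $s$-cubes in $G_s$.

The targets of stage $j$ are the $h_j(s)$-cubes in $F_s$, for all $s$. To generate an instruction, first draw one of the $m$ values of $s$ uniformly.

- *Stage 1.* Draw $x\sim\nu$, and let $P$ be its $2s$-cube. If $P$ meets $F_s$, then with probability $\epsilon/(4sM_s\nu(P))$ probe a uniformly random $h_1$-cube in $P$. In all other cases, probe the $\epsilon$-cube containing $x$.
- *Stage $j\ge2$.* If $F_s\ne\emptyset$, then with probability $\epsilon/h_{j-1}$ probe a uniformly random $h_j$-cube in $F_s$. In all other cases, play the incumbent.

**Theorem 3 (Regret Bound with Coefficient $k$).** *For every $\nu$ on $[0,1]^d$, every integer $1\le k\le T$, every instance and every delay distribution, Algorithm 1 with the staged ladder satisfies*
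$$R_\mu(T)\le k\bar\Delta q+O\big(k\,q\,\omega_k(pq)\log^3T+Z\big).$$

The proof is in Appendix B, which also checks that the probability in stage 1 is at most one.

## 6 Lower Bounds

In this section the noise is standard Gaussian. As in Liu, Kang and Lee (2026), the delay takes one finite value, here $q-1$, with probability $p$, and is infinite otherwise. The algorithm may be randomized and may know everything except $\mu$.

Call an instance *sharp* if $\Delta(x)\ge\mathcal D(x,S)/8$ for all $x$, for some set $S$ of one or two arms. By the doubling property, sharp instances have $d_z=0$ and $c=O(1)$.

**Theorem 4.** *Let $T\ge2q$. For every $\mathcal A$, every $\nu$ and every algorithm,*
$$\sup_{\mu\ \mathrm{sharp}}\big(R_\mu(T)-\bar\Delta q\big)\ \ge\ \frac1{768}\max\Big\{q\,\omega(pq),\ \sqrt{T/p}\Big\}.$$

The proof considers the distribution played before feedback begins. If it is far from $\nu$, a Lipschitz function penalizes the difference. If it is close to $\nu$, some ball is left unexplored.

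**Theorem 5.** *Let $K\ge1$, $k=\lfloor K\rfloor$, $\eta=k+1-K$ and $T\ge(k+1)q$. For every $\nu$ on $[0,1]^d$ and every algorithm,*
$$\sup_\mu\big(R_\mu(T)-K\bar\Delta q\big)\ \ge\ \frac{\eta^3}{2^{7k+11}}\max\Big\{q\,\omega_k(pq),\ T(pT)^{-1/(d+2)}\Big\}.$$

The hard instances have random dips at $k$ nested scales inside $G_s$. The dips barely change $\bar\Delta$, but they make exploration expensive. The agent can locate only one level of dips in each period of $q$ rounds. A peak below the last level therefore stays hidden for $k+1$ periods, while the guarantee pays for only $K$.

**Remark 6.** On sharp instances, Theorem 4 matches both remainder terms of Theorem 1 within $O(\log T)$. Every instance on the cube admits $d_z=d$ and $c=O(1)$. Thus, for fixed $K$, Theorem 5 matches both remainder terms of Theorem 3 within $O(\log^3T)$.

Both proofs are in Appendix C.

## 7 Examples

Call $\nu$ *$d$-regular* if $\nu(B(x,r))\asymp r^d$ for all $x$ and all $r\le1$. Lebesgue measure on the cube is an example.

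**Corollary 7 (Regular Measures).** *If $\nu$ is $d$-regular, then $\omega(n)\asymp n^{-1/(d+2)}$. For all $\eta\in(0,1]$, the algorithm of Theorem 1 satisfies*
$$R_\mu(T)\le(1+\eta)\bar\Delta q+O\big(\eta^{-(d+1)}Z\log^{d+2}T\big).$$

The slack $\eta$ cannot be removed. With $p=1$ and $T=2q$, Theorem 4 gives regret $\bar\Delta q+\Omega(T^{(d+1)/(d+2)})$ on an instance whose zooming rate is $\tilde O(\sqrt T)$.

**Corollary 8 (Exponents).** *For the following measures on $[0,1]^d$, we have $\omega_k(n)\asymp n^{-1/(d+2+\xi)}$.*

| Measure $\nu$ | $\xi$ |
|---|---|
| Lebesgue measure | $0$ |
| Density $(a+1)x_1^a$, where $a>0$ | $\max\{0,(a+1)\beta_k-1\}/(a+2)$ |
| Any measure vanishing on a nonempty open set | $\beta_k$ |

The measures in the second row are doubling. For $K=p=1$, their optimal remainders $q\,\omega_1(q)$ have every exponent strictly between $\frac{d+1}{d+2}$ and $\frac{d+2}{d+3}$.

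Our last example uses the construction of Kahane (1969). Let $\nu_0$ be the law of a point whose first coordinate has i.i.d. base-4 digits with probabilities $(\frac18,\frac38,\frac38,\frac18)$. Its other coordinates are independent and uniform.

**Corollary 9 (A Doubling Measure with No Constant Coefficient).** *The measure $\nu_0$ is doubling. Fix $a\ge4$ and take $\nu=\nu_0$, with standard Gaussian noise. Let $K^*(T)$ be the infimum of all $K\ge1$ such that, for each constant delay $q-1<T$, some algorithm satisfies*
$$R_\mu(T)\le K\bar\Delta q+T^{\frac{d+1}{d+2}}\log^aT\quad\text{for all }\mu.$$
*Then*
$$K^*(T)=(1+o(1))\frac{\log\log T}{\log(d+2)}.$$
*The upper bound on $K^*(T)$ holds for every $\nu$.*

The proofs are in Appendix D.

## 8 Conclusion

The additive delay term for Lipschitz bandits can be lowered from the order of the delay to the average gap times the delay, plus a remainder that we determined up to logarithmic factors. For regular measures, any increase in the coefficient absorbs this remainder into the zooming rate. For general doubling measures, a coefficient of order $\log\log T$ may be needed even to reach the worst-case delay-free rate.

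**Limitation.** Our bounds hold in expectation, and the quantile level $p$ is an input, whereas the guarantee of DLPP holds for all $p$ at once. For $K>1$, the characterization is restricted to the cube, and the lower bound is not confined to instances of small zooming dimension.

## References

- Y. Feng, Z. Huang and T. Wang. Lipschitz bandits with batched feedback. NeurIPS, 2022.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- T. Hu, L. Cai and E.-V. Vlatakis-Gkaragkounis. Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351, 2026.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
- J.-P. Kahane. Trois notes sur les ensembles parfaits linéaires. L'Enseignement Mathématique, 1969.
- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. STOC, 2008.
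- T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.
- Y. Liu, Y. Chen and L. Huang. Lipschitz bandits with arbitrary feedback delays. arXiv:2608.15036, 2026.
- Z. Liu, Y. Kang and T. C. M. Lee. Lipschitz bandits with stochastic delayed feedback. ICLR, 2026. arXiv:2510.00309.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- O. Schlisselberg, T. Lancewicki, P. Auer and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. ICML, 2016.
- R. Zhu and B. Kveton. Safe optimal design with applications in off-policy learning. AISTATS, 2022.

## Appendix A: Analysis of Transport Zooming

*Proof sketch.* A round spent at scale $\epsilon$ costs at most $\bar\Delta+\lambda\epsilon$ in expectation, and every round costs at most $8r_t$. We use the first bound for the first $kq$ rounds and the second bound afterwards.

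### A.1 Some Useful Lemmas

The estimate of a resolved cell $C$ of scale $h$ is *accurate* if $|\hat\mu(C)-\mu(x)|\le2h$ for all $x\in C$. We analyze any family of ladders with $k\le T$, $\lambda\ge16$, $n(1)=1$ and $n(\epsilon/2)\ge4n(\epsilon)$ that has the following two properties.

- **(V1)** An instruction from a stage of ladder $\epsilon$ probes each scale-$h$ target of that stage with probability at least $1/(\lambda n(\epsilon)h^2)$.
- **(V2)** If all existing estimates are accurate, a fresh instruction from the current stage of ladder $\epsilon$ has expected gap at most $\bar\Delta+\lambda\epsilon$.

The growth of $n$ gives
$$\sum_{\epsilon'\ge\epsilon}\ell_{\epsilon'}\le3\ell_\epsilon,\qquad\sum_{\epsilon'\ge\epsilon}\epsilon'\ell_{\epsilon'}\le4\epsilon\ell_\epsilon.\tag{3}$$

Applying (V1) to the last stage gives $|\mathcal P_\epsilon|\le\lambda n(\epsilon)\epsilon^2$. Since $\lceil2v_\epsilon/p\rceil\le8L/(p\epsilon^2)$, Rule 1 is used at most $\ell_\epsilon$ times at scale $\epsilon$. Let $\epsilon_t$ be the scale $\epsilon$ of the rule applied in round $t$, with $\epsilon_t=0$ under Rule 3. Then, for every scale $\epsilon$,
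$$\#\{t:\epsilon_t=\epsilon\}\le(k+1)\ell_\epsilon.\tag{4}$$

Without changing the law of the process, we may draw the $\ell_\epsilon$ instructions of each stage in advance. We may also attach an independent delay to each instruction and to each possible Rule 1 probe. These variables stay hidden until they are used.

**Lemma 10 (Clean Event).** *With probability at least $1-1/T$, the following hold.*

1. *All estimates are accurate.*
2. *In each stage, each target of scale $h$ has at least $v_h$ probing instructions with timely delays.*
3. *Each cell of scale $h$ has at least $v_h$ timely delays among its possible Rule 1 probes.*

*Proof.* The noise in a report affects nothing before that report arrives. Process simultaneous reports in an order that does not depend on their rewards. Then the noises in successive reports from a fixed cell are i.i.d. The average of the first $v_h$ exceeds $h$ in absolute value with probability at most $2\exp(-L/2)$. Also, $\mu$ varies by at most $h$ on the cell.

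Each count in items 2 and 3 is binomial with mean at least $2v_h$, by (V1) and the choice of quotas. By the Chernoff bound, it is below $v_h$ with probability at most $\exp(-L/4)$. There are $T^{O(1)}$ events in all, so a union bound finishes the proof. ∎

**Lemma 11.** *Suppose all estimates at the start of round $t$ are accurate.*

1. *The incumbent has mean at least $\Lambda_t$, and dead arms have mean less than $\Lambda_t$. A probe of $C$ has mean at least $\inf_C\mu$.*
2. *If $x$ lies in a settled cell of scale $h$, then $\mu(x)\le\Lambda_t+4h$. If $x$ is also live, then $\mu(x)\ge\Lambda_t-4h$.*
3. *Rule 3 is not used, and $\Delta(x_t)\le8r_t$.*

*Proof.* Item 1 follows from accuracy and the definitions. In particular, the incumbent and all optimal arms are live.

In item 2, dead arms are covered by item 1. If $x$ is live, its settled cell $C$ is resolved, and $\hat\mu(C)-2h\le\Lambda_t\le\hat\mu(C)+2h$. Accuracy gives both inequalities.

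For item 3, let $\epsilon_0<2/T$ be the finest scale. Both $v_{\epsilon_0}$ and $\ell_{\epsilon_0}$ exceed $T$. The finest cell containing an optimal arm is therefore unsettled, and ladder $\epsilon_0$ is not waiting. So Rule 1 or Rule 2 applies, and $x_t$ is live. If $r_t<1$, apply item 2 at scale $r_t$ to $x_t$ and to an optimal arm. If $r_t=1$, the claim is trivial. ∎

**Lemma 12.** *On the clean event, for every scale $\epsilon\le\frac12$:*

1. *At most $3(k+1)\ell_\epsilon$ rounds $t>kq$ have $r_t>\epsilon$.*
2. *At most $q+8\kappa cL\epsilon^{-d_z-2}/p$ rounds have $r_t=2\epsilon$.*

*Proof.* Suppose a stage uses its last instruction in round $t$. If a target still has a live arm in round $t+q$, then all its probes were played inside it, and their timely reports have arrived. So it is resolved. Each ladder therefore waits for at most $kq$ rounds in total.

In a round with $r_t>\epsilon$, either ladder $\epsilon$ waits or $\epsilon_t\ge\epsilon$. By (3) and (4), there are at most $kq+3(k+1)\ell_\epsilon$ such rounds. They form an initial segment of the rounds, which proves item 1.

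When $r_t=2\epsilon$, every unsettled cell meets $\{\Delta\le\min(1,16\epsilon)\}$, by Lemma 11(2). This set is covered by $c\epsilon^{-d_z}$ balls of radius $\epsilon$. Hence at most $\kappa c\epsilon^{-d_z}$ cells of scale $\epsilon$ are unsettled. Rule 1 has priority and probes each of them at most $8L/(p\epsilon^2)$ times. At most $q$ rounds later, they are all settled. This proves item 2. ∎

**Lemma 13.** *Let $\epsilon_*$ be the smallest dyadic number with $n(\epsilon_*)\le pq$. Then*
$$R_\mu(T)\le k\bar\Delta q+O(k\lambda^2Lq\epsilon_*+Z).$$

*Proof.* Since $n(\epsilon)\ge\epsilon^{-2}$, the number $\epsilon_*$ is a scale. Also, $\ell_{\epsilon_*}\le9L\lambda q$. Failure of the clean event contributes $O(1)$ to the regret. We split the rounds into three groups.

*Rounds $t\le kq$.* Condition on the past, and suppose the existing estimates are accurate. The expected gap is then at most $\bar\Delta+\lambda\epsilon_t$. For Rule 2 this is (V2). For Rule 1 it follows from $8r_t=16\epsilon_t$. By (3) and (4),
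$$\sum_{t\le kq}\epsilon_t\le kq\epsilon_*+4(k+1)\epsilon_*\ell_{\epsilon_*}.$$
These rounds contribute at most $k\bar\Delta q+O(k\lambda^2Lq\epsilon_*)$.

*Later rounds with $r_t>\epsilon_*$.* By Lemmas 11(3) and 12(1), they contribute at most
$$\sum_{\epsilon\ge\epsilon_*}16\epsilon\cdot3(k+1)\ell_\epsilon=O(k\lambda Lq\epsilon_*).$$

*Later rounds with $r_t\le\epsilon_*$.* Those with $r_t<2\rho$ contribute at most $16\rho T$. By Lemma 12(2), the others contribute at most
$$\sum_{\rho\le\epsilon\le\epsilon_*/2}16\epsilon\Big(q+\frac{8\kappa cL}{p\,\epsilon^{d_z+2}}\Big)=O\Big(q\epsilon_*+\frac{cL}{p\,\rho^{d_z+1}}\Big)=O(q\epsilon_*+Z).\qquad∎$$

### A.2 Proof of Theorem 1

Let $C\in\mathcal P_\epsilon$ and $z\in C$. The transport ladder probes $C$ with probability at least
$$\frac{\pi_\epsilon(B(z,\epsilon))}{\kappa}\ge\frac1{2\kappa\,n_{\rm tr}(\epsilon)\epsilon^2}.$$
This gives (V1).

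Every point of the probed cell is within $2\epsilon$ of the sampled point. By Lemma 11(1), the expected reward is at least $\int\mu\,d\pi_\epsilon-2\epsilon\ge\int\mu\,d\nu-3\epsilon$. This gives (V2). Now apply Lemma 13 with $k=1$. ∎

## Appendix B: Analysis of Staged Transport

*Proof of Theorem 3.* By (1) and Lemma 13, it suffices to check that the staged ladder is well defined and satisfies (V1) and (V2).

**Stage 1 is well defined.** Let $P$ be a $2s$-cube that meets $F_s$. Then $M_s\ge1$, and $P$ is not among the $M_{2s}$ lightest $2s$-cubes. The $M_{2s}+1$ lightest ones have total mass greater than $\epsilon/(2s)$. Subdividing $G_{2s}$ shows that $M_{2s}\le M_s$. Therefore
$$\nu(P)>\frac{\epsilon}{2s(M_{2s}+1)}\ge\frac{\epsilon}{4sM_s}.$$

**Property (V1).** Write $V=V_\epsilon(s)=M_ss^d$. A target in $F_s$ is probed with probability at least
$$\frac1m\cdot\frac{\epsilon}{4sM_s}\Big(\frac{h_1}{2s}\Big)^d\ \text{ in stage 1},\qquad\frac1m\cdot\frac{\epsilon}{h_{j-1}}\cdot\frac{h_j^d}{V}\ \text{ in stage }j\ge2.$$
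In both cases this is at least $\epsilon h_j^d/(2^{d+2}m\,h_{j-1}V)$. By (2),
$$\frac{Vh_{j-1}}{\epsilon\,h_j^{d+2}}\le2\epsilon^{-(d+2)}V\Big(\frac s\epsilon\Big)^{\beta_k}\le2n_k(\epsilon).$$
The probability is thus at least $1/(2^{d+3}m\,n_k(\epsilon)h_j^2)$. Since $m\le\log_2T$, (V1) holds.

**Property (V2) in stage 1.** Condition on $s$. At most $M_s$ cubes $P$ meet $F_s$, so the first branch is taken with probability at most $\epsilon/(4s)$. By Lemma 11(1), it loses at most $2s$ relative to $\mu(x)$. The other branch loses at most $\epsilon$. As $x\sim\nu$, the expected gap is at most $\bar\Delta+3\epsilon/2$.

**Property (V2) in stage $j\ge2$.** The targets of all earlier stages are settled. Those of stage 1 give $\mu\le\Lambda_t+4s$ on $F_s$, by Lemma 11(2). Since the sets $F_s$ cover $\mathcal A$,
$$\int\mu\,d\nu\le\Lambda_t+\sum_s4s\,\nu(F_s)\le\Lambda_t+4m\epsilon.$$
The targets of stage $j-1$ give $\mu\ge\Lambda_t-4h_{j-1}$ on the live part of $F_s$. A probe is made with probability at most $\epsilon/h_{j-1}$, and the incumbent has mean at least $\Lambda_t$. So the expected reward is at least $\Lambda_t-4\epsilon$. The expected gap is at most $\bar\Delta+4(m+1)\epsilon\le\bar\Delta+\lambda\epsilon$. ∎

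## Appendix C: Analysis of Lower Bounds

### C.1 Proof of Theorem 4

Let $E$ be the supremum in the theorem, and let $\pi$ be the average of the laws of $x_1,\dots,x_q$. No report is available in these rounds, so $\pi$ does not depend on $\mu$. For every instance,
$$R_\mu(T)-\bar\Delta q=q\int\mu\,d(\nu-\pi)+\sum_{t>q}\mathbb E_\mu\Delta(x_t).\tag{5}$$
Write $W=W(\pi,\nu)$.

**Step 1: $E\ge qW/8$.** Choose a $1$-Lipschitz $f:\mathcal A\to[0,1]$ with $\int f\,d(\nu-\pi)=W$. Choose arms $a,b$ at distance $1$, and put
$$g(x)=\big(\tfrac12-\mathcal D(x,a)\big)_+-\big(\tfrac12-\mathcal D(x,b)\big)_+.$$
The two terms are never both nonzero, and the triangle inequality shows that $g$ is $1$-Lipschitz. Hence $\mu^\pm=\frac12\pm\frac12g+\frac18f$ are instances.

We have $g(a)-g(x)\ge\min\{\mathcal D(x,a),\frac12\}\ge\mathcal D(x,a)/2$. So $\mu^+(a)-\mu^+(x)\ge\mathcal D(x,a)/8$, and $\mu^+$ is sharp. By symmetry, so is $\mu^-$. Averaging (5) over the two instances gives $E\ge qW/8$.

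**Step 2: two peaks.** Fix an arm $z$ and $\epsilon\le\frac14$. Choose $z'$ with $\mathcal D(z,z')\ge\frac12$, and define
$$\mu_\pm(x)=\tfrac12-\tfrac12\mathcal D(x,\{z,z'\})\pm\tfrac14\big(\epsilon-\mathcal D(x,z)\big)_+.$$
These are sharp instances, with maxima $\frac12+\frac\epsilon4$ and $\frac12$. Their gaps satisfy $\Delta_++\Delta_-\ge\epsilon/4$ everywhere. They differ only on $B(z,\epsilon)$, and by at most $\epsilon/2$. Each pull in that ball therefore contributes at most $p\epsilon^2/8$ to the KL divergence between the two observation laws.

Suppose the information available in round $T'>q$ has divergence at most $\frac18$. By Pinsker's inequality, the two laws of $x_t$ are within total variation distance $\frac14$ for each $t\le T'$. The two expected gaps in round $t$ then sum to at least $3\epsilon/16$. By (5) and Step 1,
$$E\ge-qW+\tfrac3{32}(T'-q)\epsilon\ge-8E+\tfrac3{32}(T'-q)\epsilon.$$
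Hence
$$E\ge(T'-q)\epsilon/96.\tag{6}$$

**Step 3: choice of parameters.** First take $\epsilon=\omega(pq)/4$, so that $n_{\rm tr}(\epsilon)>pq$. If $W>\epsilon$, Step 1 gives $E\ge q\epsilon/8$. Otherwise, the definition of $n_{\rm tr}$ gives an arm $z$ with $pq\,\epsilon^2\pi(B(z,\epsilon))<1$. In round $2q$, only reports from the first $q$ rounds are available. So (6) applies with $T'=2q$. In both cases, $E\ge q\,\omega(pq)/384$.

Next take $\epsilon=\frac14(pT)^{-1/2}$ and any $z$. Then (6) applies with $T'=T$, and gives $E\ge\sqrt{T/p}/768$. ∎

### C.2 A Useful Lemma

Let $N_t(C)$ be the number of pulls in a set $C$ during rounds $1,\dots,t$.

**Lemma 14.** *Suppose $\mu$ and $\mu'$ agree outside $C$ and differ by at most $h$. Let $A$ be an event determined by the actions up to round $t+q$. If $N_t(C)\le\gamma^2/(ph^2)$ on $A$, then $|\mathbb P_\mu(A)-\mathbb P_{\mu'}(A)|\le\gamma$.*

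*Proof.* Let $b=\lfloor\gamma^2/(ph^2)\rfloor$. Consider a hybrid environment that uses $\mu'$ for the first $b$ pulls in $C$, and $\mu$ for all other pulls. Couple it with $\mu'$ by using the same noise, delays and internal randomness.

The rewards in the two runs agree before the $(b+1)$-st pull in $C$. If that pull occurs after round $t$, its report cannot affect any action up to round $t+q$. Otherwise $A$ fails in both runs. So $A$ has the same probability under the hybrid as under $\mu'$.

Each pull is reported with probability $p$, independently of the past. By the chain rule, the divergence between the observation laws under $\mu$ and under the hybrid is at most $pbh^2/2\le\gamma^2/2$. Pinsker's inequality finishes the proof. ∎

### C.3 Proof of Theorem 5

**Parameters.** Let $\gamma=\eta/(8(k+1)^2)$, and let $J$ be the least integer with $2^J\ge2^k/\gamma^2$. Put
$$\epsilon=2^{-J}\omega_k(pq),\qquad\delta=4^{-k-1}\epsilon,\qquad\theta=\frac{\eta\,4^{-k-2}}{k+1}.$$
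Then $\epsilon\le\gamma^2$ and $(k+1)\theta\epsilon=\eta\delta/4$. By (1) and the definition of $\omega_k$,
$$n_k(\epsilon)\ge8^{J-1}pq\ge8^k\gamma^{-3}pq.\tag{7}$$
Let $s$ attain the maximum in $n_k(\epsilon)$, and write $V=V_\epsilon(s)$ and $u=s/\epsilon$. Then $Vu^{\beta_k}\ge1$, so $G_s$ is nonempty.

**A tree of cubes.** Put $g_j=4^{-j}h_j(s)$, so that $g_{j+1}\le g_j/4$. The *core* of a cube is the concentric cube of half its side. Let $\mathcal T_0$ consist of the $s$-cubes of $G_s$. For $j<k$, let $\mathcal T_{j+1}$ consist of the $g_{j+1}$-cubes that tile the cores of the cubes in $\mathcal T_j$. Then $|\mathcal T_j|=V2^{-dj}g_j^{-d}$.

We have $g_{j+1}\le2\cdot4^{-j-1}\epsilon u^{\alpha_{j+1}}$ and $g_j\ge4^{-j}\epsilon u^{\alpha_j}$. With (2), this gives
$$\frac{\epsilon\,g_{j+1}^2}{g_j\,|\mathcal T_{j+1}|}\le2^{-j(d+2)-2}\,\frac{\epsilon^{d+2}}{Vu^{\beta_k}}\le\frac1{4n_k(\epsilon)}.\tag{8}$$

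Since $V\ge s^d$, we have $V\epsilon^{-d}\ge u$. Since $V\ge u^{-\beta_k}\ge1/u$, we also have $V\epsilon^{-d}\ge1/(u\epsilon)$. Multiplying these bounds gives $V\epsilon^{-d}\ge\epsilon^{-1/2}\ge1/\gamma$. Therefore
$$|\mathcal T_k|=2^{dk}V\epsilon^{-d}\ge2^k/\gamma.\tag{9}$$

**Instances.** For a cube $C$, let $\phi_C(x)$ be the $\ell_\infty$ distance from $x$ to $\mathbb R^d\setminus C$. For bits $\sigma_C\in\{0,1\}$, define
$$\mu_\sigma=\frac12-\theta\sum_{j<k}\ \sum_{C\in\mathcal T_j}\sigma_C\,\phi_C.$$
Each inner sum is $1$-Lipschitz, because its cubes are disjoint. So $\mu_\sigma$ has Lipschitz constant at most $k\theta\le\frac12$. Its maximum is $\frac12$, attained at the origin. The double sum is at most $s$ and vanishes outside $G_s$. Hence $\bar\Delta\le\theta s\,\nu(G_s)\le\theta\epsilon$.

Suppose, for a contradiction, that
$$R_\mu(T)\le K\bar\Delta q+\eta\delta q/4\quad\text{for all }\mu.\tag{10}$$
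Then $R_{\mu_\sigma}(T)\le2(k+1)\theta\epsilon q$. A pull in a cube of $\mathcal T_{j+1}$ whose parent has bit $1$ has gap at least $\theta g_j/4$. So, for every $\sigma$ and every $j<k$,
$$\sum_{C\in\mathcal T_{j+1}}\sigma_{\mathrm{parent}(C)}\ \mathbb E_{\mu_\sigma}N_T(C)\le\frac{8(k+1)\epsilon q}{g_j}.\tag{11}$$

**Random environments.** Draw independent fair bits $\sigma$. Independently, draw a uniform leaf $C_k\in\mathcal T_k$, with ancestors $C_0,\dots,C_{k-1}$. Each $C_j$ is uniform in $\mathcal T_j$. Run the algorithm on $\mu_\sigma$. In this unconditioned experiment, the run is independent of the leaf. We derive three laws from it.

- $\mathbb P$ conditions on $\sigma_{C_0}=\dots=\sigma_{C_{k-1}}=0$.
- $\mathbb P^j$, for $j<k$, conditions on $\sigma_{C_j}=1$ and on the other $k-1$ path bits being $0$.
- $\mathbb P^+$ draws the leaf and the bits as under $\mathbb P$, but runs the algorithm on the instance $\mu_\sigma+\frac12\phi_{C_k}$.

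Each conditioning event has probability $2^{-k}$. The leaf and the bits off the path have the same joint law in all three cases. Given these variables, the instances under $\mathbb P$ and $\mathbb P^j$ differ only on $C_j$, by at most $g_j$. The instances under $\mathbb P$ and $\mathbb P^+$ differ only on $C_k$, by at most $g_k$. We apply Lemma 14 conditionally on these variables and then average.

**One level per period.** Define
$$A_j=\big\{N_{jq}(C_j)\le\gamma^2/(pg_j^2)\big\},\qquad 0\le j\le k.$$
The event $A_0$ is certain. Removing the conditioning in $\mathbb P^j$ at the cost of a factor $2^k$, and then using (11), gives
$$\mathbb E^jN_T(C_{j+1})\le\frac{2^k}{|\mathcal T_{j+1}|}\cdot\frac{8(k+1)\epsilon q}{g_j}.$$
By Markov's inequality, (8) and (7),
$$\mathbb P^j(A_{j+1}^c)\le\frac{2^{k+1}(k+1)\,pq}{\gamma^2\,n_k(\epsilon)}\le\frac{2^{k+1}(k+1)}{8^k}\,\gamma\le\gamma.$$
Lemma 14, with $t=jq$, applies to $A_j\setminus A_{j+1}$ and gives $\mathbb P(A_j\setminus A_{j+1})\le2\gamma$. Summing over $j<k$ yields $\mathbb P(A_k^c)\le2k\gamma$.

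**The peak stays hidden.** Fix $t\le(k+1)q$. Removing the conditioning and using (9) gives $\mathbb P(x_t\in C_k)\le2^k/|\mathcal T_k|\le\gamma$. Lemma 14, applied to $A_k\cap\{x_t\notin C_k\}$, then gives
$$\mathbb P^+(x_t\notin C_k)\ge1-2(k+1)\gamma.$$

Under $\mathbb P^+$ the path has no dips, so the maximum reward is $\frac12+g_k/4=\frac12+\delta$. Every arm outside $C_k$ has gap at least $\delta$. The average regret under $\mathbb P^+$ is therefore at least
$$(k+1)\delta q\,\big(1-2(k+1)\gamma\big)=(k+1-\eta/4)\,\delta q.$$
Each of these instances has $\bar\Delta\le\delta+\theta\epsilon$. So (10) bounds its regret by
$$K\delta q+\eta\delta q/4+\eta\delta q/4=(k+1-\eta/2)\,\delta q.$$
This is a contradiction, so the supremum in the theorem exceeds $\eta\delta q/4$. Using $2^{-J}>2^{-k-1}\gamma^2$ and $k+1\le2^k$, we obtain
$$\eta\delta q/4\ge\eta^3\,2^{-7k-11}\,q\,\omega_k(pq).$$

**The horizon term.** Let $h$ be the largest dyadic number with $h^{d+2}\le\gamma^3/(pT)$. Then $h^d\le\gamma$ and $h\ge\frac\gamma2(pT)^{-1/(d+2)}$.

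Under $\mu\equiv\frac12$, some $h$-cube $C$ has $\mathbb EN_T(C)\le Th^d\le\gamma T$. By Markov's inequality, $N_T(C)>\gamma^2/(ph^2)$ with probability at most $\gamma$. Apply Lemma 14 to $\{N_T(C)\le\gamma^2/(ph^2),\ x_t\notin C\}$ and sum over $t$. This shows that, under $\frac12+\frac12\phi_C$, the expected number of pulls outside $C$ is at least $(1-3\gamma)T$.

Each such pull has gap $h/4$, and $\bar\Delta\le h/4$. Since $q\le T/(k+1)$,
$$R_\mu(T)-K\bar\Delta q\ge\frac{hT}4\Big(\frac\eta{k+1}-3\gamma\Big)\ge\gamma hT\ge\frac{\gamma^2}2\,T(pT)^{-1/(d+2)}.$$
Finally, $\gamma^2/2\ge\eta^32^{-7k-11}$. ∎

## Appendix D: Analysis of Examples

### D.1 Proof of Corollary 7

Taking $\pi=\nu$ gives $n_{\rm tr}(\epsilon)\lesssim\epsilon^{-(d+2)}$. Regularity also gives $\Omega(\epsilon^{-d})$ disjoint balls of radius $\epsilon$. Every $\pi$ assigns mass $O(\epsilon^d)$ to one of them, so $n_{\rm tr}(\epsilon)\gtrsim\epsilon^{-(d+2)}$. This proves the first claim.

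Put $w=(pq)^{-1/(d+2)}\le1$. Theorem 1 gives $R_\mu(T)\le\bar\Delta q+Hqw+O(Z)$, where $1\le H=O(\log T)$. If $Hw\le\eta\bar\Delta$, we are done.

Otherwise, let $r=\min\{1,2Hw/\eta\}$, so that $r\ge w$. By Markov's inequality, $\nu(\Delta\le r)\ge\frac12$. Regularity then forces $cr^{-d_z}\gtrsim r^{-d}$. If $\rho\ge r$, then $Z\ge rT\ge qw$. If $\rho<r$, then
$$Z=\frac{c\log T}{p\,\rho^{d_z+1}}\gtrsim\frac{1}{p\,r^{d+1}}\gtrsim\Big(\frac\eta H\Big)^{d+1}qw.$$
In both cases, $Hqw\lesssim\eta^{-(d+1)}H^{d+2}Z$. ∎

### D.2 Proof of Corollary 8

Write $u=s/\epsilon$ and $\Gamma=\max_sV_\epsilon(s)u^{\beta_k}$. We always have $1\le\Gamma\le\epsilon^{-\beta_k}$. It suffices to show that $\Gamma\asymp\epsilon^{-\xi}$.

For Lebesgue measure, $V_\epsilon(s)\le1/u$ and $\beta_k\le1$, so $\Gamma=1$.

If $\nu$ vanishes on an $s_0$-cube, then $\Gamma\ge s_0^d(s_0/\epsilon)^{\beta_k}$ for $\epsilon\le s_0$. This gives the third row.

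For the density $(a+1)x_1^a$, a union of $s$-cubes of volume $V$ has mass at least $\max\{V^{a+1},Vs^a\}$. Hence
$$V_\epsilon(s)u^{\beta_k}\le\min\big\{u^{\beta_k-1/(a+1)},\ \epsilon^{-a}u^{\beta_k-a-1}\big\}.$$
The second expression decreases in $u$, and the two agree at $u=\epsilon^{-(a+1)/(a+2)}$. So $\Gamma\le\epsilon^{-\xi}$.

Conversely, let $s$ be the largest dyadic number at most $\epsilon^{1/(a+2)}$. The slab $\{x_1<s\}$ has volume $s$ and mass $s^{a+1}\le\epsilon/s$. Thus $\Gamma\ge\max\{1,s(s/\epsilon)^{\beta_k}\}\gtrsim\epsilon^{-\xi}$. ∎

### D.3 Proof of Corollary 9

**The measure is doubling.** The digit strings of two adjacent base-4 intervals of equal length share a prefix and then differ in one digit. After that, one has only 3s and the other only 0s. These two digits have equal probability, so the masses are within a factor $3$.

Every ball in $[0,1]$ contains a base-4 interval of comparable length, and its double is covered by $O(1)$ consecutive intervals of that length. So the first marginal is doubling, and hence so is $\nu_0$.

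**Upper bound.** Let $k=\lceil\log_{d+2}\log T\rceil$, so that $\beta_k=O(1/\log T)$. For any $\nu$ and any scale $\epsilon$,
$$n_k(\epsilon)\le\epsilon^{-(d+2)}T^{\beta_k}=O(\epsilon^{-(d+2)}).$$
Theorem 3, with $p=1$ and $d_z=d$, gives $R_\mu(T)\le k\bar\Delta q+O(kT^{(d+1)/(d+2)}\log^3T)$. So $K^*(T)\le k$ for large $T$.

**Lower bound.** Let $s=4^{-i}$. Consider the base-4 intervals of length $s$ that have at least $i/2$ digits in $\{0,3\}$. Their total length is at least $\frac12$. Their total mass is at most
$$4^i\big(\tfrac18\cdot\tfrac38\big)^{i/2}=\big(\tfrac{\sqrt3}2\big)^i\le s^{1/10}.$$

Given $\epsilon$, choose $i$ with $\epsilon^{10/11}/4<s\le\epsilon^{10/11}$. Then $s^{1/10}\le\epsilon/s$. If $s\ge\epsilon$, it follows that $V_\epsilon(s)\ge\frac12$, and therefore
$$n_k(\epsilon)\ge\tfrac18\,\epsilon^{-(d+2+\beta_k/11)}.$$
If $s<\epsilon$, then $\epsilon^{-1/11}<4$, and the same bound follows from $n_k(\epsilon)\ge\epsilon^{-(d+2)}$. Hence $\omega_k(q)\ge(8q)^{-1/(d+2+\beta_k/11)}$.

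Fix $\zeta\in(0,1)$. Take $K=k=\lceil(1-\zeta)\log_{d+2}\log T\rceil$, $p=1$ and $q=\lfloor T/(k+1)\rfloor$. Then $\beta_k\gtrsim(\log T)^{\zeta-1}$, while $2^{7k}$ is at most a fixed power of $\log T$. By Theorem 5, every algorithm has
$$\sup_\mu\big(R_\mu(T)-k\bar\Delta q\big)\ge T^{\frac{d+1}{d+2}}\exp\big(\Omega(\log^\zeta T)\big).$$
For large $T$, this exceeds $T^{(d+1)/(d+2)}\log^aT$. So $K^*(T)\ge k$. Letting $\zeta\to0$ completes the proof. ∎
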